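\documentclass[12pt,leqno]{article}

\usepackage{amsmath,amssymb,latexsym,theorem}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathrm{O}}
\newcommand{\oo}{\mathrm{o}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\tW}{\widetilde{W}}
\newcommand{\bone}{\boldsymbol{1}}
\newcommand{\vare}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\proofend}{\hfill\mbox{$\Box$}\medskip}

\numberwithin{equation}{section}

\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Pro}[Lem]{Proposition.}
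\newtheorem{Cor}[Lem]{Corollary.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}

\begin{document}

\begin{center}
{\bfseries\Large Quickest change detection\\[2mm] in the Cox--Ingersoll--Ross model}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A stationary Cox--Ingersoll--Ross process with known parameters is observed continuously, and its drift parameters change at an unknown time. Among all rules whose mean time to a false alarm is at least $\gamma$, we seek the smallest worst-case mean detection delay in the sense of Lorden. We find its asymptotics as $\gamma\to\infty$, with the exact constant, for every new drift $a-bx$ with $a>0$ and $b\in\RR$. The classical order $\log\gamma$ is only one of three possibilities. If $a$ changes and mean reversion persists, the order is $\sqrt{\log\gamma}$ when the new parameters lie on the Feller boundary, and $\log\log\gamma$ when they lie below it. In the latter case we determine the delay up to an additive $\oo(1)$. The same two orders appear when mean reversion is lost. A single rule, which does not use the new parameters, attains all these asymptotics, whereas the usual CUSUM rule has infinite worst-case delay if only $a$ changes. The proofs rest on non-asymptotic bounds that hold for any two Markov processes, provided the first is stationary and has a spectral gap. In that setting, and given a law of large numbers for the log-likelihood ratio, we also obtain a necessary and sufficient condition for the classical delay formula.
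\end{abstract}

\section{Introduction}

The Cox--Ingersoll--Ross (CIR) process is the nonnegative solution of
\begin{equation}\label{SDE}
 \dd X_t=(a-bX_t)\,\dd t+\sigma\sqrt{X_t}\,\dd W_t,\qquad t\geq0,
\end{equation}
with $a>0$, $b\in\RR$, $\sigma>0$ and a standard Wiener process $W$. We write $\theta:=(a,b)$ for the drift parameter. The path is observed continuously, so $\sigma$ can be read off its quadratic variation and is treated as a known constant. The process is mean reverting if $b>0$. It can reach zero if and only if the Feller index $\nu:=2a/\sigma^2$ is less than one, and the case $\nu=1$ is called the Feller boundary.

Since \citet{CIR} the process has served as a model for interest rates, and it is natural to ask whether its parameters stay constant. \citet{PS} constructed a retrospective test for a change in $\theta$ in the mean reverting case. They stressed that such a procedure has to be studied under the alternative, and they proved that their test is consistent and locates the change with an error bounded in probability. Their results hold for every $\nu>0$. Online control charts for the model were proposed by \citet{ST}. Bayesian detection problems were treated by \citet{JP} for Bessel processes of dimension at least two, and by \citet{Eng} for the Heston model. Here we ask how soon after its occurrence a change in $\theta$ can be announced by any procedure at all.

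For independent observations, \citet{Lorden} showed that the best worst-case delay is asymptotically $I^{-1}\log\gamma$. Here $\gamma$ is the required mean time to a false alarm and $I$ is the Kullback--Leibler information. \citet{M86} proved that the CUSUM rule is exactly optimal in that setting. \citet{Lai} extended Lorden's formula to dependent data, assuming a finite information rate and a law of large numbers that is uniform over the pre-change history. \citet{PT} treated ergodic Markov models with a finite rate, using criteria that average over this history. For It\^o processes, \citet{M04} showed that CUSUM is optimal if time is measured in units of accumulated information. Delays of smaller order than $\log\gamma$ were obtained by \citet{LTV} for independent observations whose information grows with time.

These results do not determine the worst-case delay, in real time, for the CIR process. When $a$ changes, the information rate is infinite on and below the Feller boundary. Even above the boundary the uniformity fails, because a large value of $X$ carries almost no information on $a$. Proposition \ref{cusum} shows that the CUSUM rule itself breaks down.

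Our statistical problem is as follows. The parameter $\theta_0=(a_0,b_0)$, with $b_0>0$, is known, and $X_0$ has the corresponding stationary law $\mu$. Under $\PP_\tau$ the parameter is $\theta_0$ up to the deterministic time $\tau$ and $\theta_1=(a_1,b_1)\neq\theta_0$ afterwards. Under $\PP_\infty$ there is no change. Lorden's delay of a stopping time $T$ and the minimax delay are
\begin{equation}\label{lorden}
 \cJ(T):=\sup_{\tau\geq0}\,\operatorname{ess\,sup}\EE_\tau\bigl[(T-\tau)^+\,\big|\,\cF_\tau\bigr],
 \qquad
 \cD(\gamma):=\inf\{\cJ(T):\EE_\infty T\geq\gamma\}.
\end{equation}
Put $\nu_i:=2a_i/\sigma^2$. Theorems \ref{main} and \ref{main2} give the asymptotics of $\cD(\gamma)$, with exact constants, for every fixed $\theta_1$. The orders are these:
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|l}
new parameters & order of $\cD(\gamma)$\\ \hline
$b_1>0$, and $\nu_1>1$ or $a_1=a_0$ & $\log\gamma$\\
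$b_1>0$, $\nu_1=1$, $a_1\neq a_0$ & $\sqrt{\log\gamma}$\\
$b_1>0$, $\nu_1<1$, $a_1\neq a_0$ & $\log\log\gamma$\\
$b_1=0$ & $\sqrt{\log\gamma}$\\
$b_1<0$ & $\log\log\gamma$
\end{tabular}
\end{center}
In the third case we prove, with $\psi$ denoting the digamma function, that
\[
 \cD(\gamma)=\frac1{b_1}\Bigl(\log\log\gamma+2\log\frac{2b_1}{b_0+b_1}-\psi(1-\nu_1)\Bigr)+\oo(1).
\]
This expansion does not contain $a_0$, so it is the same for a tiny change in $a$ as for a large one. One rule, built without knowledge of $\theta_1$, attains the asymptotics in all five cases. We make no claims about discrete samples or an unknown $\theta_0$.

The tool behind these results is not specific to the model. Let a stationary Markov process with a spectral gap change into an arbitrary Markov process. Let $H_d(x)$ be, roughly, the log-likelihood ratio that can be collected in mean time $d$ after a change at the state $x$. Theorem \ref{formula} shows that the largest mean time to a false alarm compatible with delay $d$ is $1/\int\ee^{-H_d}\,\dd\mu$, up to a bounded shift of the delay and a factor polynomial in $d$. Lorden's formula corresponds to $H_d\approx Id$.

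Several ingredients are borrowed. Repeating a one-sided test is the idea of \citet{Lorden}, and changing the measure within a time window follows \citet{Lai}. A constant head start for CUSUM goes back to \citet{LC}, and state-dependent weights appear in the Shewhart tests of \citet{M15}. Lemma \ref{spectral} uses the method of \citet{LP}. The role of $\int X^{-1}\,\dd t$ near the Feller boundary is familiar from estimation theory, see \citet{Ov} and \citet{BK}.

Section 2 collects facts about likelihood ratios and about the CIR process. The detection rules are built in Section 3. Section 4 contains the lower bound and the results for general Markov processes. The minimax delay is computed in Section 5 for $b_1>0$ and in Section 6 for $b_1\leq0$. Four auxiliary lemmas are proved in Section 7.

\subsection{Notations}

The sets $\NN$, $\ZZ_+$ and $\QQ_+$ consist of the positive integers, the nonnegative integers and the nonnegative rationals. We write $x\wedge y$ for the minimum, $x^+$ for the positive part, and $f\sim g$ if $f/g\to1$. Limits refer to $\gamma\to\infty$ unless stated otherwise, and
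\[
 L:=\log\gamma.
\]

We work on the space of c\`adl\`ag paths with values in a Polish space $E$, with coordinate process $X$ and $\cF_t:=\sigma(X_s:s\leq t)$. A stopping time, or rule, is a map $T$ into $[0,\infty]$ with $\{T<t\}\in\cF_t$ for all $t$. For a path functional $S$, its value at the shifted path $(X_{t+s})_{s\geq0}$ is denoted by $S^{(t)}$.

In the \emph{general setting} we are given two time-homogeneous Markov families $(\PP^0_x)_{x\in E}$ and $(\PP^1_x)_{x\in E}$. The first has an invariant probability measure $\mu$ and a spectral gap $\lambda>0$. This means that its semigroup satisfies
\begin{equation}\label{gap}
 \|P_tf\|_{L^2(\mu)}\leq\ee^{-\lambda t}\|f\|_{L^2(\mu)}\qquad\text{whenever }\int f\,\dd\mu=0.
\end{equation}
Nothing more is assumed about the second family. We put $\PP_\infty:=\int\PP^0_x\,\mu(\dd x)$. Under $\PP_\tau$ the path follows $\PP_\infty$ up to time $\tau$ and continues according to $\PP^1_{X_\tau}$. Then \eqref{lorden} defines $\cJ$ and $\cD$. In the CIR model, $\PP^\theta_x$ is the law of the solution of \eqref{SDE} started at $x$, and $\PP^i_x:=\PP^{\theta_i}_x$.

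\section{Preliminaries}

We begin in the general setting. For $t\in\QQ_+$, let $\Lambda_t\in[0,\infty]$ be the likelihood ratio of $\PP^1_x$ to $\PP^0_x$ on $\cF_t$, that is, the ratio of their densities with respect to $\PP^0_x+\PP^1_x$. The two laws need not be equivalent. Since $\cF_t$ is countably generated and $X_0$ determines $x$, one $\cF_t$-measurable version serves for all $x$. The one-sided likelihood ratio test stops at
\[
 R_h:=\inf\{t\in\QQ_+:\Lambda_t>\ee^h\},\qquad 0<h<\infty.
\]
We set $R_h:=0$ for $h\leq0$, and $R_\infty:=\sup_{h<\infty}R_h$.

\begin{Pro}\label{sprt}
For all $x\in E$, $h\in(0,\infty)$, $w>0$ and every stopping time $S$,
\begin{align}
 \PP^0_x(R_h<\infty)&\leq\ee^{-h},\label{S1}\\
 \PP^0_x(S<w)&\geq\ee^{-h}\,\PP^1_x(S<R_h\wedge w).\label{S2}
\end{align}
\end{Pro}

\noindent{\bf Proof.}
Take finitely many rational times, and let $F_t$ be the event that $t$ is the first of them with $\Lambda_t>\ee^h$. These events are disjoint, and $\PP^0_x(F_t)\leq\ee^{-h}\PP^1_x(F_t)$. Summing over $t$ and exhausting $\QQ_+$ gives \eqref{S1}.

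Next let $S_k:=2^{-k}(\lfloor2^kS\rfloor+1)$, so that $\{S_k=t\}\in\cF_t$ and $S_k\downarrow S$. Then
\[
 \PP^1_x(S_k<R_h\wedge w)\leq\sum_{t<w}\PP^1_x(S_k=t,\ \Lambda_t\leq\ee^h)\leq\ee^h\,\PP^0_x(S<w),
\]
and $k\to\infty$ gives \eqref{S2}.
\proofend

We turn to the CIR model. Equation \eqref{SDE} has a pathwise unique nonnegative strong solution, which is increasing in the initial value; see \citet{IW}. The invariant law $\mu$ for $\theta_0$ is the gamma law with shape $\nu_0$ and rate $2b_0/\sigma^2$. The Laguerre polynomials form an orthogonal basis of $L^2(\mu)$ consisting of eigenfunctions of $P_t$, with eigenvalues $\ee^{-kb_0t}$, $k\in\ZZ_+$; see \citet[Section 2.7.3]{BGL}. Thus \eqref{gap} holds with $\lambda=b_0$. We put $V(x):=-\log\mu([x,\infty))$. The gamma density gives
\begin{equation}\label{tail}
 V(x)=\frac{2b_0}{\sigma^2}x+\OO(\log x),\qquad
 -\log\mu([x,x+1])=\frac{2b_0}{\sigma^2}x+\OO(\log x)\qquad\text{as }x\to\infty.
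\end{equation}

Information on $a$ and on $b$ accumulates according to the two clocks
\[
 A_t:=\int_0^t\frac{\dd s}{X_s},\qquad B_t:=\int_0^tX_s\,\dd s.
\]
Their inverses are $\alpha_u:=\inf\{t:A_t\geq u\}$ and $\beta_v:=\inf\{t:B_t\geq v\}$. We also put $\zeta:=\inf\{t:X_t=0\}$. The next statement is a form of the representation of \citet{Lam}.

\begin{Pro}\label{lamperti}
Let $X$ solve \eqref{SDE} with $X_0=x>0$. Put $m:=a-\sigma^2/2$ and $e_b(t):=\int_0^t\ee^{bs}\,\dd s$. On an extension of the probability space there is a Wiener process $\tW$ with $\int_0^tX_s^{-1/2}\,\dd W_s=\tW_{A_t}$ for $t<\zeta$. On $\{\zeta<\infty\}$ we have $A_t\to\infty$ as $t\uparrow\zeta$. Moreover,
\begin{equation}\label{clock}
 \alpha_u=e_b^{-1}(xY_u),\qquad\zeta=e_b^{-1}(xY_\infty),\qquad\text{where}\quad Y_u:=\int_0^u\ee^{ms+\sigma\tW_s}\,\dd s
\end{equation}
and $e_b^{-1}(y):=\infty$ for $y\geq e_b(\infty)$. In particular, $\alpha_u=b^{-1}\log(1+bxY_u)$ if $b>0$.
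\end{Pro}

\noindent{\bf Proof.}
The Dambis--Dubins--Schwarz theorem provides $\tW$, and It\^o's formula gives
\begin{equation}\label{logX}
 X_t=x\exp\bigl(mA_t+\sigma\tW_{A_t}-bt\bigr),\qquad t<\zeta.
\end{equation}
Hence $X$ cannot reach zero in finite time while $A$ stays bounded. It follows that $\alpha_u\uparrow\zeta$ as $u\to\infty$. By \eqref{logX}, the derivative of $t\mapsto xY_{A_t}$ is $\ee^{bt}$, so $xY_{A_t}=e_b(t)$ for $t<\zeta$. If $\alpha_u<\infty$, this gives $e_b(\alpha_u)=xY_u$. If $\alpha_u=\infty$, it gives $e_b(\infty)\leq xY_u$.
\proofend

For $m\geq0$ we have $Y_\infty=\infty$. For $m<0$, the identity of \citet{Duf} states that
\begin{equation}\label{dufresne}
 \frac{2}{\sigma^2Y_\infty}\quad\text{has the gamma law with shape $1-\nu$ and rate $1$.}
\end{equation}

We shall evaluate the likelihood ratio of a trial parameter $\theta=(a,b)$ against $\theta_0$ when the true parameter is a third one. We therefore define it pathwise. For $X_0>0$, let
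\begin{align*}
 \ell^\theta_t:={}&\frac{a-a_0}{\sigma^2}\Bigl(\log\frac{X_t}{X_0}+\frac{\sigma^2}{2}A_t\Bigr)-\frac{b-b_0}{\sigma^2}(X_t-X_0)\\
 &-\frac{(a^2-a_0^2)A_t-2(ab-a_0b_0)t+(b^2-b_0^2)B_t}{2\sigma^2}.
\end{align*}
Here and below, a term with a vanishing coefficient is omitted. If $a=a_0$, the formula is used for all $t$. If $a\neq a_0$, it is used for $t<\zeta$, and $\ell^\theta_t:=\limsup_{s\uparrow\zeta}\ell^\theta_s$ for $t\geq\zeta$.

\begin{Pro}\label{LR}
Let $x>0$. In {\rm(i)} the value $\theta_1=\theta_0$ is also allowed.
\begin{itemize}
\item[\rm(i)] Under $\PP^{\theta_1}_x$, for $t<\zeta$ (for all $t$ if $a=a_0$),
\begin{equation}\label{decomp}
 \ell^\theta_t=M_t+c_1A_t+c_2t+c_3B_t,\qquad
 M_t:=\int_0^t\frac{a-a_0-(b-b_0)X_s}{\sigma\sqrt{X_s}}\,\dd W_s,
\end{equation}
where the constants $c_i=c_i(\theta)$ are defined by the identity in $y$
\[
 \frac{c_1}{y}+c_2+c_3y=\frac{\bigl(a-a_0-(b-b_0)y\bigr)\bigl(2a_1-a-a_0-(2b_1-b-b_0)y\bigr)}{2\sigma^2y}.
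\]
If $c_1\neq0$, then on $\{\zeta<\infty\}$ we have $\ell^\theta_t\to\operatorname{sign}(c_1)\cdot\infty$ as $t\uparrow\zeta$.
\item[\rm(ii)] The likelihood ratio of $\PP^\theta_x$ to $\PP^{\theta_0}_x$ on $\cF_t$ is $\exp(\ell^\theta_t)$.
\end{itemize}
\end{Pro}

\noindent{\bf Proof.}
It\^o's formula gives \eqref{decomp}. Let $t\uparrow\zeta<\infty$. Then $A_t\to\infty$, so $\sigma^{-1}(a-a_0)\tW_{A_t}+c_1A_t$ tends to $\operatorname{sign}(c_1)\cdot\infty$. The other terms stay bounded, which proves (i).

If $a=a_0$, part (ii) is Girsanov's theorem, localized at the exit times from $[0,k)$, $k\in\NN$. If $a\neq a_0$, localization at the exit times from $(1/k,k)$ gives the claim on $\{t<\zeta\}$. On $\{\zeta\leq t\}$, part (i) shows that $\ell^\theta_t=\infty$ under $\PP^\theta_x$ and $\ell^\theta_t=-\infty$ under $\PP^{\theta_0}_x$. So the claim holds there too.
\proofend

The constants are continuous in $\theta$, and at $\theta=\theta_1$ they equal
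\begin{equation}\label{ci}
 c_1=\frac{(a_1-a_0)^2}{2\sigma^2},\qquad c_2=-\frac{(a_1-a_0)(b_1-b_0)}{\sigma^2},\qquad c_3=\frac{(b_1-b_0)^2}{2\sigma^2}.
\end{equation}
We write $R^\theta_h$ for the time $R_h$ built from $\Lambda_t=\exp(\ell^\theta_t)$, and $R_h$ for $R_h^{\theta_1}$.

\section{Construction of the detection rules}

Let $S$ be a stopping time in the general setting, and let $\eta>0$. We start a copy of $S$ at every multiple of $\eta$ and raise the alarm as soon as one of the copies stops:
\[
 N=N(S,\eta):=\inf_{k\in\ZZ_+}\bigl(k\eta+S^{(k\eta)}\bigr).
\]

\begin{Pro}\label{repeat}
Let $p:=\PP_\infty(S<\infty)$. Then
\begin{equation}\label{rep1}
 \EE_\infty N\geq\eta\Bigl(\frac1{2p}-1\Bigr),\qquad\cJ(N)\leq\eta+\sup_{x}\EE^1_xN.
\end{equation}
If $w\in\eta\NN$ and $\sup_x\EE^1_x(N\wedge w)\leq d<w$, then
\begin{equation}\label{rep2}
 \cJ(N)\leq\eta+\frac{d}{1-d/w}.
\end{equation}
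\end{Pro}

\noindent{\bf Proof.}
By stationarity, $\PP_\infty(N<k\eta)\leq kp$. Therefore
\[
 \EE_\infty N\geq\eta\sum_{k\geq1}(1-kp)^+\geq\eta\Bigl(\frac1{2p}-1\Bigr).
\]
For every multiple $t$ of $\eta$ we have $N\leq t+N^{(t)}$. Applying this at the first such $t\geq\tau$ gives the second part of \eqref{rep1}. Applying it at $t=w$ gives
\[
 N\wedge(k+1)w\leq N\wedge w+\bone_{\{N\geq w\}}(N\wedge kw)^{(w)}.
\]
The event $\{N\geq w\}$ belongs to $\cF_w$, and its $\PP^1_x$-probability is at most $d/w$. Hence the numbers $s_k:=\sup_x\EE^1_x(N\wedge kw)$ satisfy $s_{k+1}\leq d+(d/w)s_k$. Thus $\sup_x\EE^1_xN\leq d/(1-d/w)$, and \eqref{rep2} follows.
\proofend

\subsection{The procedure for the CIR process}

Let $\Theta$ be the countable set of all $(a,b)\neq\theta_0$ with $a>0$, $a\in\QQ\cup\{a_0\}$ and $b\in\QQ\cup\{b_0\}$. Enumerate it as $\vartheta_1,\vartheta_2,\ldots$. Let $n$ be the smallest positive integer with $\ee^n\geq2n(n+2)(\gamma+1)$, so that $n=L+\OO(\log L)$. We define
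\begin{equation}\label{rule}
 N_\gamma:=N(S,1/n),\qquad\text{where}\qquad S:=\inf_{j\in\NN}R^{\vartheta_j}_{\,n+j-V(X_0)}
\end{equation}
for $X_0>0$, and $S:=0$ for $X_0=0$. Thus a test started at the state $x$ receives the head start $V(x)$, which measures how rare so high a state is before the change. The rule depends only on $\theta_0$, $\sigma$ and $\gamma$.

\begin{Pro}\label{arl}
For every $\gamma>0$ we have $\EE_\infty N_\gamma\geq\gamma$. Consequently $\cD(\gamma)\leq\cJ(N_\gamma)$ for every $\theta_1$.
\end{Pro}

\noindent{\bf Proof.}
Under $\PP_\infty$ the variable $V(X_0)$ is standard exponential. By \eqref{S1},
\[
 p\leq\sum_{j\geq1}\EE_\infty\bigl(1\wedge\ee^{V(X_0)-n-j}\bigr)=\sum_{j\geq1}(1+n+j)\ee^{-n-j}\leq(n+2)\ee^{-n}.
\]
The claim now follows from \eqref{rep1} and the choice of $n$.
\proofend

The classical rule has no head start and restarts continuously. Each of these features causes a failure in the present model, even when $\theta_1$ is known.

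\begin{Pro}\label{cusum}
For $h>0$, let $C_h:=\inf\{t:\ell^{\theta_1}_t-\inf_{s\leq t}\ell^{\theta_1}_s\geq h\}$ be the CUSUM rule.
\begin{itemize}
\item[\rm(i)] If $b_1=b_0$, then $\cJ(C_h)=\infty$ for every $h$.
\item[\rm(ii)] If $\nu_0<1$ and $a_1\neq a_0$, then $\sup_h\EE_\infty C_h<\infty$.
\end{itemize}
\end{Pro}

\noindent{\bf Proof.}
(i) Under $\PP^1_x$ we have $\ell^{\theta_1}_{\alpha_u}=\sigma^{-1}(a_1-a_0)\tW_u+c_1u$. Thus $C_h=\alpha_U$, where $U>0$ is a functional of $\tW$ that does not involve $x$. By \eqref{clock}, $\EE^1_xC_h=b_1^{-1}\EE\log(1+b_1xY_U)\to\infty$ as $x\to\infty$. Since $\mu$ has unbounded support, the essential supremum in \eqref{lorden} is already infinite at $\tau=0$.

(ii) Under $\PP^0_x$ we have $\ell^{\theta_1}=M-\langle M\rangle/2$ on $[0,\zeta)$, and $\langle M\rangle_t\to\infty$ as $t\uparrow\zeta$. So before time $\zeta$ the process $\ell^{\theta_1}$ runs through a whole path of a Wiener process with drift $-1/2$. Such a path has rises of every size, and hence $C_h<\zeta$. Finally, $\EE_\infty\zeta<\infty$ by \eqref{clock} and \eqref{dufresne}.
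\proofend

\section{The minimax delay for Markov processes}

This section is in the general setting. A rule with a small worst-case delay must react quickly whatever the current state is. This forces a certain risk of a false alarm at every state, and the spectral gap allows us to average these risks over $\mu$.

\begin{Thm}\label{lower}
Let $d,\eta>0$ and $w\geq1/\lambda$. Let $g:E\to(0,\infty]$ be measurable, and suppose that
\[
 \EE^1_x(R_{g(x)}\wedge w)\geq d+\eta\qquad\text{whenever }g(x)<\infty.
\]
Then every rule $T$ with $\cJ(T)\leq d$ satisfies
\[
 \EE_\infty T\leq\frac{4w^2}{\eta\int\ee^{-g}\,\dd\mu}.
\]
\end{Thm}

\noindent{\bf Proof.}
We may assume that the integral is positive. Then $\eta<w$, so $q:=(\eta/w)\ee^{-g}$ takes values in $[0,1)$.

Let $g(x)<\infty$, and let $S$ be a stopping time with $\EE^1_xS\leq d$. Taking expectations in
\[
 R_{g(x)}\wedge w\leq S+w\bone_{\{S<R_{g(x)}\wedge w\}}
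\]
shows that $\PP^1_x(S<R_{g(x)}\wedge w)\geq\eta/w$. By \eqref{S2},
\begin{equation}\label{hazard0}
 \PP^0_x(S<w)\geq q(x).
\end{equation}
If $g(x)=\infty$, this inequality is trivial.

Now fix $\tau$ and the path up to time $\tau$. As a function of the continuation, $(T-\tau)^+$ is a stopping time. Since $\cJ(T)\leq d$, its mean under $\PP^1_{X_\tau}$ is at most $d$ for $\PP_\infty$-almost every initial piece. So \eqref{hazard0} yields
\[
 \PP_\infty(T\geq\tau+w\mid\cF_\tau)\leq1-q(X_\tau)\qquad\text{a.s.}
\]
Put $\Pi_k:=\prod_{j=0}^{k-1}(1-q(X_{jw}))$. As $\{T\geq kw\}\in\cF_{kw}$, the sequence $\bone_{\{T\geq kw\}}\Pi_k^{-1}$ is a supermartingale under $\PP_\infty$ with initial value $1$. We have $1-\ee^{-\lambda w}\geq1/2$. With $\bar q:=\int q\,\dd\mu$, the Cauchy--Schwarz inequality and Lemma \ref{spectral} give
\[
 \PP_\infty(T\geq kw)^2\leq\EE_\infty\bigl(\bone_{\{T\geq kw\}}\Pi_k^{-1}\bigr)\,\EE_\infty\Pi_k\leq(1-\bar q/2)^k\leq(1-\bar q/4)^{2k}.
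\]
Hence $\EE_\infty T\leq w\sum_{k\geq0}\PP_\infty(T\geq kw)\leq4w/\bar q$, which is the claim.
\proofend

This bound is nearly attained. For $d\in\NN$, define
\[
 H_d(x):=\sup\bigl\{h\in\ZZ_+:\EE^1_x(R_h\wedge d^2)\leq d\bigr\}\in\ZZ_+\cup\{\infty\},
 \qquad Z(d):=\int\ee^{-H_d}\,\dd\mu.
\]

\begin{Thm}\label{formula}
Let $d\geq2$ be an integer with $d^2\geq1/\lambda$. Then
\[
 \cD(\gamma)\leq d+3\quad\text{if}\quad\gamma\leq\frac1{2Z(d)}-1,
 \qquad\qquad
 \cD(\gamma)\geq d-1\quad\text{if}\quad\gamma>\frac{11d^4}{Z(d)}.
\]
\end{Thm}

\noindent{\bf Proof.}
Let $S:=R_{H_d(X_0)}$. Then $\PP_\infty(S<\infty)\leq Z(d)$ by \eqref{S1}. Also $\EE^1_x(S\wedge d^2)\leq d$ for all $x$; if $H_d(x)=\infty$, this follows by monotone convergence. Since $N(S,1)\leq S$, Proposition \ref{repeat} with $w=d^2$ gives $\cJ(N(S,1))\leq1+d^2/(d-1)\leq d+3$, and with it the first assertion.

For the second, apply Theorem \ref{lower} with $d-1$ in place of $d$, $\eta=1$, $w=d^2$ and $g=H_d+1$, and note that $4\ee<11$.
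\proofend

We can now say exactly when Lorden's formula holds. States from which information arrives slowly are permitted, provided they are sufficiently rare.

\begin{Cor}\label{criterion}
Let $I\in(0,\infty)$. Suppose that, for $\mu$-almost every $x$, $R_h/h\to1/I$ in $\PP^1_x$-probability as $h\to\infty$. Then $\liminf\cD(\gamma)/\log\gamma\geq1/I$. Moreover, $\cD(\gamma)\sim I^{-1}\log\gamma$ if and only if
\begin{equation}\label{rare}
 \limsup_{d\to\infty}\frac1d\log\mu(H_d\leq ud)\leq u-I\qquad\text{for every }u\in[0,I).
\end{equation}
\end{Cor}

\noindent{\bf Proof.}
Let $\vare\in(0,1)$. By Fatou's lemma, for almost every $x$ we have $H_d(x)\leq(I+\vare)d$ for all large $d$. Thus $Z(d)\geq\frac12\ee^{-(I+\vare)d}$ eventually. The second part of Theorem \ref{formula}, with $d=\lfloor L/(I+2\vare)\rfloor$, gives the lower bound.

Next we show that $\limsup\cD(\gamma)/L\leq1/I$ is equivalent to
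\begin{equation}\label{Zrate}
 \limsup_{d\to\infty}d^{-1}\log Z(d)\leq-I.
\end{equation}
If \eqref{Zrate} holds, use the first part of Theorem \ref{formula} with $d=\lceil(1+\vare)L/I\rceil$. Conversely, for $\gamma=\ee^{(1-\vare)Id}$ and large $d$ we have $\cD(\gamma)<d-1$. The second part of the theorem then forces $Z(d)\leq11d^4/\gamma$.

Finally, \eqref{Zrate} implies \eqref{rare}, since $\mu(H_d\leq ud)\leq\ee^{ud}Z(d)$. For the converse, put $u_i:=iI/k$ and observe that
\[
 Z(d)\leq\sum_{i=1}^{k-1}\ee^{-u_{i-1}d}\mu(H_d\leq u_id)+\ee^{-u_{k-1}d}.
\]
Under \eqref{rare} the right side is at most $\exp(-(I-I/k)d+\oo(d))$, and $k\geq2$ is arbitrary.
\proofend

\begin{Rem}
Condition \eqref{rare} can fail for ergodic diffusions with bounded drift. Let $\dd X_t=-\tanh(X_t)\,\dd t+\dd W_t$ before the change. This process has a spectral gap, and $\mu$ has density $\frac12\cosh^{-2}x$. After the change, add $-Kx\bone_{\{|x|\leq1\}}$ to the drift. The information rate $I$ is finite, and $I\sim K/4$ as $K\to\infty$. No information arrives while $X>1$, and there the drift is at least $-1$. So $H_d(x)=0$ for $x\geq(1+\vare)d$ and large $d$, whence $Z(d)\geq\ee^{-2d+\oo(d)}$. Theorem \ref{formula} gives $\liminf\cD(\gamma)/\log\gamma\geq1/2$, however large $I$ is.
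\end{Rem}

\section{The minimax delay in the mean reverting case}

We return to the CIR model, with the rule $N_\gamma$ of \eqref{rule}.

\begin{Thm}\label{main}
Let $a_0,b_0,a_1,b_1>0$ and $\theta_1\neq\theta_0$. The following relations hold for $\cD(\gamma)$, and also with $\cJ(N_\gamma)$ in place of $\cD(\gamma)$.
\begin{itemize}
\item[\rm(i)] If $\nu_1>1$ or $a_1=a_0$, then $\cD(\gamma)\sim I^{-1}\log\gamma$, where
\[
 I:=\frac1{2\sigma^2}\Bigl(\frac{2b_1(a_1-a_0)^2}{2a_1-\sigma^2}-2(a_1-a_0)(b_1-b_0)+\frac{a_1(b_1-b_0)^2}{b_1}\Bigr)
\]
and the first term is omitted if $a_1=a_0$.
\item[\rm(ii)] If $\nu_1=1$ and $a_1\neq a_0$, then
\[
 \cD(\gamma)\sim\frac{2\sigma^2}{\sqrt\pi\,b_1|a_1-a_0|}\sqrt{\log\gamma}.
\]
\item[\rm(iii)] If $\nu_1<1$ and $a_1\neq a_0$, then
\[
 \cD(\gamma)=\frac1{b_1}\Bigl(\log\log\gamma+2\log\frac{2b_1}{b_0+b_1}-\psi(1-\nu_1)\Bigr)+\oo(1).
\]
\end{itemize}
\end{Thm}

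\noindent{\bf Proof.}
By Proposition \ref{arl}, it suffices to bound $\cJ(N_\gamma)$ from above and $\cD(\gamma)$ from below. We start with some reductions. They are valid for every $b_1\in\RR$ and will be used again in Section 6.

Put $m:=a_1-\sigma^2/2$. Let $\zeta_*:=\zeta$ if $a_1\neq a_0$, and $\zeta_*:=\infty$ otherwise. Call $\theta=(a,b)$ \emph{admissible} if it satisfies both of the following conditions:
\begin{itemize}
\item $a=a_0$ if $a_1=a_0$, and $c_1(\theta)>0$ otherwise;
\item $b=b_0$ if $b_1=b_0$, and $c_3(\theta)>0$ otherwise.
\end{itemize}
By \eqref{ci}, $\theta_1$ is admissible and is a limit of admissible points of $\Theta$. For admissible $\theta$, let $G_t:=c_1A_t+c_3B_t$. For $\vare\in(0,1/3)$, Lemma \ref{martingale} shows that the event
\[
 \Omega_\vare:=\bigl\{|\ell^\theta_t-G_t-c_2t|\leq\vare G_t+\sqrt L\ \text{ for all }t<\zeta_*\bigr\}
\]
satisfies $\sup_{x>0}\PP^1_x(\Omega_\vare^c)=\OO(L^{-k})$ for every $k$.

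For the upper bounds we fix an admissible $\theta=\vartheta_j\in\Theta$, let $\gamma\to\infty$, and only then let $\theta\to\theta_1$. By Proposition \ref{LR}(i) and the definition of the rule,
\begin{equation}\label{stop}
 N_\gamma\leq\zeta_*,\qquad\text{and}\qquad N_\gamma\leq t\quad\text{if}\quad V(X_0)+\ell^\theta_t>n+j.
\end{equation}
Here $V\geq0$ and $n+j=L+\oo(L)$. Put $\bar x:=\sigma^2L/b_0$. For large $\gamma$, \eqref{tail} shows that $N_\gamma=0$ unless $X_0\in(0,\bar x]$. Every integer is a multiple of $1/n$, so \eqref{rep2} gives the following principle on letting $K\to\infty$.
\begin{itemize}
\item[(U)] Let $r=r(\gamma)\to\infty$ and $c>0$. If $\sup_x\EE^1_x(N_\gamma\wedge\lceil Kr\rceil)\leq(c+\oo(1))r$ for every $K>0$, then $\cJ(N_\gamma)\leq(c+\oo(1))r$.
\end{itemize}

For the lower bounds we take $\theta=\theta_1$. We apply Theorem \ref{lower} with $\eta=1/L$, with $g=h$ on a set $C$, and with $g=\infty$ elsewhere. This gives a second principle.
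\begin{itemize}
\item[(L)] Let $C$, $h>0$ and $w$ depend on $\gamma$, with $w\to\infty$, $w\leq L^2$ and
\[
 \limsup L^{-1}\bigl(h-\log\mu(C)\bigr)<1.
\]
Then $\cD(\gamma)\geq\inf_{x\in C}\EE^1_x(R_h\wedge w)-1/L$ for all large $\gamma$.
\end{itemize}
Indeed, under these conditions $4w^2L\ee^h/\mu(C)<\gamma$ eventually.

\medskip\noindent\emph{Proof of} (i).
Let $I(\theta):=c_1b_1/m+c_2+c_3a_1/b_1$. Then $I(\theta_1)=I$. This number is positive, being the mean of $(a_1-a_0-(b_1-b_0)X)^2/(2\sigma^2X)$ under the stationary law for $\theta_1$.

Fix $s>0$ and put $t=sL$. Recall that $A_t\geq u$ if and only if $\alpha_u\leq t$, and that $\alpha_u$ is increasing in $x$ in the representation \eqref{clock}. Lemmas \ref{Bconc} and \ref{clockasy}(a) therefore give
\begin{equation}\label{lln}
 G_t+c_2t\geq\bigl(sI(\theta)+\oo_{\PP}(1)\bigr)L\qquad\text{uniformly in }x\in(0,\bar x],
\end{equation}
with equality uniformly in $x\in[1,2]$. Since $\vare$ in $\Omega_\vare$ is arbitrary, the same holds for $\ell^\theta_t$.

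Take $\theta$ so close to $\theta_1$ that $I(\theta)>0$. For $s>1/I(\theta)$, \eqref{stop} shows that $\sup_x\PP^1_x(N_\gamma>sL)\to0$. By (U), $\limsup\cJ(N_\gamma)/L\leq1/I(\theta)$. Now let $\theta\to\theta_1$.

For the lower bound, let $C=[1,2]$. Since $G$ is increasing, the convergence in \eqref{lln} for $x\in C$ is locally uniform in $s$. Hence $L^{-1}\sup_{t\leq sL}\ell^{\theta_1}_t\to sI$ in probability, uniformly in $x\in C$. Take $h=(1-\vare)L$ and $w=sL$ with $s<(1-\vare)/I$. Then $\inf_{x\in C}\PP^1_x(R_h\geq w)\to1$, and (L) gives $\liminf\cD(\gamma)/L\geq s$. This proves (i).

\medskip\noindent\emph{Proof of} (ii).
Let $w=\lceil K\sqrt L\rceil$ and $u=(1+3\vare)L/c_1$. On $\Omega_\vare\cap\{\alpha_u\leq w\}$ we have, for large $\gamma$,
\[
 \ell^\theta_{\alpha_u}\geq(1-\vare)(1+3\vare)L-\OO(\sqrt L)>n+j.
\]
Thus $N_\gamma\wedge w\leq\alpha_u\wedge w$ on $\Omega_\vare$. By monotonicity in $x$ and Lemma \ref{clockasy}(b),
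\[
 \sup_x\EE^1_x(N_\gamma\wedge w)\leq\EE^1_{\bar x}(\alpha_u\wedge w)+\oo(1)\leq(1+\oo(1))\frac{\sigma}{b_1}\sqrt{\frac{2u}{\pi}}.
\]
Apply (U), and let $\vare\to0$ and $\theta\to\theta_1$. By \eqref{ci}, the constant $(\sigma/b_1)\sqrt{2/(\pi c_1)}$ tends to the one in (ii).

For the lower bound, keep $w$ and take $C=[1,2]$, $h=(1-\vare)L$ and $u=(1-3\vare)L/c_1$. By Lemma \ref{Bconc}, $B_w=\oo_{\PP}(L)$ uniformly in $x\in C$. On $\Omega_\vare$,
\[
 \sup_{t\leq\alpha_u\wedge w}\ell^{\theta_1}_t\leq(1+\vare)(1-3\vare)L+\oo_{\PP}(L).
\]
So $R_h\geq\alpha_u\wedge w$ with probability tending to one, uniformly in $x\in C$. Let $\xi$ be standard normal. By (L) and Lemma \ref{clockasy}(b),
\[
 \liminf\frac{\cD(\gamma)}{\sqrt L}\geq\EE\Bigl(\frac{\sigma}{b_1}\sqrt{\frac{1-3\vare}{c_1}}\,|\xi|\wedge K\Bigr).
\]
Letting $K\to\infty$ and $\vare\to0$ proves (ii).

\medskip\noindent\emph{Proof of} (iii).
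Put
\begin{equation}\label{z}
 z(x):=\frac1{b_1}\Bigl(\log\frac{2b_1x}{\sigma^2}-\psi(1-\nu_1)\Bigr),\qquad
 k(\theta):=\frac{2b_0}{\sigma^2}+\frac{c_3(\theta)}{b_1}.
\end{equation}
By Lemma \ref{clockasy}(c), $z(x)$ approximates the mean time needed to reach zero from a large $x$. The quantity $k(\theta)x$ approximates the head start at $x$ plus the log-likelihood ratio gained on the way down. By \eqref{ci},
\[
 k(\theta_1)=\frac{(b_0+b_1)^2}{2\sigma^2b_1},
\]
so the expression in (iii) is $z(L/k(\theta_1))+\oo(1)$. Fix $\delta\in(0,1)$.

For the upper bound, let $y:=(1+\delta)L/k(\theta)$. If $x\leq y$, then $N_\gamma\leq\zeta$ gives
\[
 \EE^1_xN_\gamma\leq\EE^1_y\zeta=z(y)+\oo(1).
\]
Now let $y<x\leq\bar x$. Choose $\vare$ and a constant $t_0$ such that $\chi:=(1-\vare)(1-\ee^{-b_1t_0})$ satisfies $\chi(1+\delta)>1$. Use $\Omega_\vare$, Lemma \ref{Bconc} and \eqref{tail}. Outside an event of probability $\OO(L^{-1/3})$, either $\zeta\leq t_0$ or
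\[
 V(x)+\ell^\theta_{t_0}\geq\frac{2b_0}{\sigma^2}x+\chi\frac{c_3}{b_1}x-\oo(L)\geq\chi(1+\delta)L-\oo(L)>n+j.
\]
In both cases $N_\gamma\leq t_0$. On the exceptional event we use $N_\gamma\leq\zeta$, the Cauchy--Schwarz inequality and Lemma \ref{clockasy}(c). This gives, uniformly in $x\in(y,\bar x]$,
\[
 \EE^1_xN_\gamma\leq t_0+\OO(L^{-1/6}\log L).
\]
Since $z(y)\to\infty$, \eqref{rep1} yields $\cJ(N_\gamma)\leq z(y)+\oo(1)$. The difference $z(y)-z(L/k(\theta_1))$ does not depend on $\gamma$, and it tends to zero as $\delta\to0$ and $\theta\to\theta_1$.

For the lower bound, take $\vare=\delta/4$ and
\[
 y:=\frac{(1-\delta)L}{k(\theta_1)},\qquad C:=[y,y+1],\qquad h:=\frac{c_3y}{b_1}+\frac{\delta L}2,\qquad u:=w:=\sqrt L.
\]
By \eqref{tail}, $h-\log\mu(C)=(1-\delta/2)L+\oo(L)$, so (L) applies. Let $x\in C$. By Lemma \ref{Bconc}, there is an event $F\subset\Omega_\vare$ of probability $1-\OO(L^{-1/3})$ on which $B_w\leq y/b_1+\OO(L^{2/3})$. Note that $c_3y/b_1\leq L$. On $F$ we therefore have, for large $\gamma$,
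\[
 \sup_{t\leq\alpha_u\wedge w}\ell^{\theta_1}_t\leq(1+\vare)(c_1u+c_3B_w)+\OO(\sqrt L)\leq\frac{c_3y}{b_1}+\frac{\delta L}4+\OO(L^{2/3})<h.
\]
So $R_h\geq\alpha_u\wedge w$ on $F$. Using $\alpha_u\leq\zeta$ and Lemma \ref{clockasy}(c), we get
\[
 \EE^1_x(R_h\wedge w)\geq\EE^1_x\alpha_u-\bigl(\EE^1_x\zeta^2\,\PP^1_x(F^c)\bigr)^{1/2}-\frac{\EE^1_x\zeta^2}{w}\geq z(y)-\oo(1),
\]
uniformly in $x\in C$. By (L),
\[
 \cD(\gamma)\geq z(L/k(\theta_1))+b_1^{-1}\log(1-\delta)-\oo(1).
\]
Letting $\delta\to0$ completes the proof.
\proofend

\section{Detecting the loss of mean reversion}

If $b_1\leq0$, the information comes mainly from the clock $B$. The same rule $N_\gamma$ remains asymptotically optimal. Recall that $\zeta_*=\zeta$ if $a_1\neq a_0$, and $\zeta_*=\infty$ otherwise.

\begin{Thm}\label{main2}
Let $a_0,b_0,a_1>0$. The following relations hold for $\cD(\gamma)$, and also with $\cJ(N_\gamma)$ in place of $\cD(\gamma)$.
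\begin{itemize}
\item[\rm(i)] If $b_1=0$, then
\[
 \cD(\gamma)\sim\frac{\kappa}{b_0}\sqrt{\log\gamma},\qquad\text{where}\quad\kappa:=\sqrt2\,\sigma\sup_{y>0}\EE^1_y(\beta_1\wedge\zeta_*)\in(0,\infty).
\]
If in addition $\nu_1\geq1$ or $a_1=a_0$, then $\kappa=2\,\Gamma(\nu_1/2)/\Gamma((\nu_1+1)/2)$.
\item[\rm(ii)] If $b_1<0$, then $\cD(\gamma)\sim|b_1|^{-1}\log\log\gamma$.
\end{itemize}
\end{Thm}

\noindent{\bf Proof.}
(i) We first study $\kappa$. Under $\PP^1_y$ we have $X_t=y+a_1t+\sigma\int_0^t\sqrt{X_s}\,\dd W_s$. On $\{B_\infty<\infty\}$ the stochastic integral would converge, and then $X_t\to\infty$, which is impossible. So $B_\infty=\infty$. Since $\dd(X_t^2)=(2a_1+\sigma^2)\,\dd B_t+2\sigma X_t^{3/2}\,\dd W_t$, the process $(X_{\beta_v}/\sigma)_{v\geq0}$ is a Bessel process of dimension $\nu_1+1$. The stochastic integral $\int\sqrt X\,\dd W$ has quadratic variation $1$ at $\beta_1$, so $a_1\EE^1_y\beta_1=\EE^1_yX_{\beta_1}-y$. By comparison, $\beta_1$ decreases in $y$. Therefore
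\[
 \sup_{y>0}\EE^1_y\beta_1=\lim_{y\downarrow0}\frac{\EE^1_yX_{\beta_1}}{a_1}=\frac{\sqrt2\,\sigma\,\Gamma(1+\nu_1/2)}{a_1\Gamma((\nu_1+1)/2)}.
\]
Thus $\kappa$ is finite. If $\nu_1\geq1$ or $a_1=a_0$, then $\zeta_*=\infty$ a.s., and the stated value follows.

We shall use scaling. For $v>0$, the process $(v^{-1/2}X_{t\sqrt v})_{t\geq0}$ solves the same equation as $X$. Hence $(\beta_v,\alpha_u,\zeta)$ under $\PP^1_x$ has the law of $\sqrt v\,(\beta_1,\alpha_u,\zeta)$ under $\PP^1_{x/\sqrt v}$.

For the upper bound, let $v=(1+3\vare)L/c_3$ and $w=\lceil K\sqrt L\rceil$. On $\Omega_\vare$, if $\beta_v<\zeta_*\wedge w$, then $\ell^\theta_{\beta_v}>n+j$ for large $\gamma$. By \eqref{stop}, $N_\gamma\wedge w\leq\beta_v\wedge\zeta_*$ on $\Omega_\vare$. Scaling gives
\[
 \sup_x\EE^1_x(N_\gamma\wedge w)\leq\frac{\kappa\sqrt v}{\sqrt2\,\sigma}+\oo(1).
\]
Since $c_3(\theta_1)=b_0^2/(2\sigma^2)$, the upper bound follows from (U) on letting $\vare\to0$ and $\theta\to\theta_1$.

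For the lower bound, fix $y,u,K>0$ and take
\[
 v=(1-3\vare)L/c_3,\qquad h=(1-\vare)L,\qquad w=K\sqrt v,\qquad C=[y\sqrt v-1,\,y\sqrt v\,].
\]
Then $-\log\mu(C)=\OO(\sqrt L)$, so (L) applies. In the rest of this paragraph $\alpha_u$ is to be omitted if $a_1=a_0$. On $\Omega_\vare$ we have $R_h\geq\beta_v\wedge\alpha_u\wedge w$ for large $\gamma$. Hence
\[
 \EE^1_x(R_h\wedge w)\geq\sqrt v\,f(x/\sqrt v)-\oo(1),\qquad f(y'):=\EE^1_{y'}(\beta_1\wedge\alpha_u\wedge K).
\]
If $a_1=a_0$, then $f$ is decreasing. If $a_1\neq a_0$, then $f$ is continuous. Indeed, by Proposition \ref{lamperti} and \eqref{logX},
\[
 \beta_1\wedge\alpha_u=y'Y_{u\wedge U},\qquad U:=\inf\Bigl\{r:(y')^2\int_0^r\ee^{2(ms+\sigma\tW_s)}\,\dd s\geq1\Bigr\},
\]
and this depends continuously on $y'$ for every path of $\tW$. In both cases $\liminf\cD(\gamma)/\sqrt v\geq f(y)$. Now let $u,K\to\infty$, take the supremum over $y$, and let $\vare\to0$.

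\medskip
(ii) Put $r:=|b_1|^{-1}\log L$. If the process starts at zero, $X_t$ has the gamma law with shape $\nu_1$ and scale $\sigma^2(\ee^{|b_1|t}-1)/(2|b_1|)$. For any other initial value it is stochastically larger. So for $t=\lceil(1+\vare)r\rceil$ we have $\inf_x\PP^1_x(X_t>\bar x)\to1$. On this event the test started at time $t$ stops at once, and $N_\gamma\leq t$. The upper bound follows from (U).

For the lower bound, choose $y$ so large that $\PP(yY_1\geq1/|b_1|)\geq1-\vare$, and let $C=[y,y+1]$. By \eqref{clock}, for $x\in C$ we have $\alpha_1=\infty$ with probability at least $1-\vare$. On that event $\zeta=\infty$ and $A_\infty\leq1$. Take $w=(1-\vare)r$ and $h=(1-\vare)L$. Since $\EE^1_xX_t=\OO(\ee^{|b_1|t})$ as $t\to\infty$, we have $\EE^1_xB_w=\OO(L^{1-\vare})$ uniformly in $x\in C$. Together with $\Omega_\vare$, this gives $\inf_{x\in C}\PP^1_x(R_h\geq w)\geq1-\vare-\oo(1)$. By (L), $\liminf\cD(\gamma)/r\geq(1-\vare)^2$, and $\vare$ is arbitrary.
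\proofend

\section{Details of the proofs}

The first lemma was used in Section 4. The other three concern the CIR process after the change, and we keep the notation of Section 5.

\begin{Lem}\label{spectral}
In the general setting, let $q:E\to[0,1]$ be measurable, $w>0$ and $k\in\NN$. Then
\[
 \EE_\infty\prod_{j=0}^{k-1}\bigl(1-q(X_{jw})\bigr)\leq\Bigl(1-(1-\ee^{-\lambda w})\int q\,\dd\mu\Bigr)^k.
\]
\end{Lem}

\noindent{\bf Proof.}
Norms and inner products are those of $L^2(\mu)$, and $\mu f:=\int f\,\dd\mu$. Put $\rho:=\ee^{-\lambda w}$, $\varphi:=\sqrt{1-q}$ and $c:=1-(1-\rho)\mu q$. Define
\[
 [f]^2:=(\mu f)^2+\rho\|f-\mu f\|^2=\rho\|f\|^2+(1-\rho)(\mu f)^2.
\]
Invariance of $\mu$, \eqref{gap} and the Cauchy--Schwarz inequality give
\[
 |(f,P_wf')|\leq|\mu f|\,|\mu f'|+\rho\|f-\mu f\|\,\|f'-\mu f'\|\leq[f]\,[f'].
\]
Moreover, $[\varphi f]^2\leq(\rho+(1-\rho)\|\varphi\|^2)\|f\|^2=c\|f\|^2$. So the operator $Qf:=\varphi P_w(\varphi f)$ has norm at most $c$. The expectation in the lemma equals $(\varphi,Q^{k-1}\varphi)$, and $\|\varphi\|^2\leq c$.
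\proofend

\begin{Lem}\label{martingale}
Let $\theta$ be admissible and $\vare>0$. There is $c>0$ such that, for all $x,y>0$,
\[
 \PP^1_x\bigl(|\ell^\theta_t-G_t-c_2t|>\vare G_t+y\ \text{ for some }t<\zeta_*\bigr)\leq2\ee^{-cy}.
\]
\end{Lem}

\noindent{\bf Proof.}
By \eqref{decomp}, the difference is $M_t$. We have
\[
 \langle M\rangle_t\leq2\sigma^{-2}\bigl((a-a_0)^2A_t+(b-b_0)^2B_t\bigr)\leq KG_t
\]
for a constant $K>0$, because $a\neq a_0$ implies $c_1>0$, and $b\neq b_0$ implies $c_3>0$. Take $c:=2\vare/K$. On $[0,\zeta_*)$ the process $M$ is a Wiener process run with the clock $\langle M\rangle$. Hence each of the two processes $\pm M-c\langle M\rangle/2$ exceeds $y$ with probability at most $\ee^{-cy}$.
\proofend

The next lemma is a version of the variance bound for $\int_0^tX_s\,\dd s$ in \citet{PS}, with the dependence on the initial value made explicit.

\begin{Lem}\label{Bconc}
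Let $b_1>0$ and $K>0$. Uniformly in $x,t\in[0,KL]$,
\[
 \PP^1_x\bigl(|b_1B_t-(1-\ee^{-b_1t})x-a_1t|>L^{2/3}\bigr)=\OO(L^{-1/3}).
\]
\end{Lem}

\noindent{\bf Proof.}
Equation \eqref{SDE} and variation of constants give
\begin{align*}
 b_1B_t&=x+a_1t-X_t+\sigma\int_0^t\sqrt{X_s}\,\dd W_s,\\
 X_t&=\ee^{-b_1t}x+\frac{a_1}{b_1}(1-\ee^{-b_1t})+\sigma\int_0^t\ee^{-b_1(t-s)}\sqrt{X_s}\,\dd W_s.
\end{align*}
So the expression inside the absolute value differs by at most $a_1/b_1$ from
\[
 \sigma\int_0^t\bigl(1-\ee^{-b_1(t-s)}\bigr)\sqrt{X_s}\,\dd W_s.
\]
The second moment of this integral is at most $\sigma^2\EE^1_xB_t\leq\sigma^2(x+a_1t)/b_1=\OO(L)$. Chebyshev's inequality completes the proof.
\proofend

\begin{Lem}\label{clockasy}
Let $b_1>0$. In {\rm(a)} and {\rm(b)}, let $u=sL$ with a fixed $s>0$, and let the initial value $x=x(\gamma)\in[1,\bar x]$ be arbitrary.
\begin{itemize}
\item[\rm(a)] If $\nu_1>1$, then $\alpha_u/u\to m/b_1$ in $\PP^1_x$-probability.
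\item[\rm(b)] If $\nu_1=1$, then $\alpha_u/\sqrt u$ converges in law to $(\sigma/b_1)|\xi|$, where $\xi$ is standard normal.
\item[\rm(c)] If $\nu_1<1$ and $z$ is given by \eqref{z}, then $\EE^1_x\zeta=z(x)+\OO(1/x)$ and $\EE^1_x\zeta^2=\OO(\log^2x)$ as $x\to\infty$. Moreover,
\[
 \liminf_{u\to\infty}\ \inf_{x>0}\bigl(\EE^1_x\alpha_u-z(x)\bigr)\geq0.
\]
\end{itemize}
\end{Lem}

\noindent{\bf Proof.}
For $x\in[1,\bar x]$, \eqref{clock} gives $b_1\alpha_u=(\log Y_u)^++\OO(\log L)$, with a deterministic error bound. If $m>0$, then $u^{-1}\log Y_u\to m$ a.s., since $\tW_u/u\to0$. This proves (a).

If $m=0$, then $Y_u$ has the law of $u\int_0^1\exp(\sigma\sqrt u\,\tW_r)\,\dd r$. By Laplace's method, $u^{-1/2}\log Y_u$ converges in law to $\sigma\max_{[0,1]}\tW$, which is distributed as $\sigma|\xi|$. This proves (b).

Let $m<0$. By \eqref{dufresne}, $\log Y_\infty$ has moments of all orders, $\EE Y_\infty^{-1}<\infty$, and
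\[
 \EE\log Y_\infty=\log(2/\sigma^2)-\psi(1-\nu_1).
\]
Thus $b_1z(x)=\EE\log(b_1xY_\infty)$. The first two claims in (c) follow from
\[
 0\leq b_1\zeta-\log(b_1xY_\infty)\leq(b_1xY_\infty)^{-1}.
\]
Finally, $b_1\alpha_u\geq\log(b_1xY_u)$, so $b_1(\EE^1_x\alpha_u-z(x))\geq\EE\log Y_u-\EE\log Y_\infty$. By Jensen's inequality, $\log Y_1\geq\int_0^1(mr+\sigma\tW_r)\,\dd r$, which is integrable. Hence $\EE\log Y_u\to\EE\log Y_\infty$ by monotone convergence.
\proofend

\end{document}
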